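# Dimension-Free Localization of Gaussian Kernels for Optimal Neighborhood Multiple Kernel Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**—Localized multiple kernel clustering (MKC) discards small similarities while seeking a positive semi-definite (PSD) kernel close to the given ones. In high dimension these goals appear to conflict: thresholding destroys positivity, and no nonzero continuous radial kernel of compact support is PSD in every dimension. We prove that they are compatible for Gaussian kernels and their convex combinations. For every dataset and every threshold $\zeta\le 1/e$, we construct a sum of PSD local kernels whose relative Frobenius error exceeds that of hard thresholding by at most $\delta$. Its neighborhoods are cut at a threshold $\zeta'$ with $\ln(1/\zeta')=\mathcal O(\ln^{3/2}(1/\zeta))$. The constant depends on $\delta$ and the number of kernels, but *neither on the sample size nor on the dimension*. The construction applies a cubic exponential taper to the square root of the kernel matrix. For an arbitrary PSD matrix on $n$ samples with Euclidean balls as neighborhoods, it enlarges the radius by a factor $\mathcal O(\ln^{1/6}n)$ at fixed accuracy. We also prove three worst-case limitations. Every PSD mask, including the usual shared-neighbor mask, needs a factor $\Omega(\sqrt{\ln n})$. For non-Euclidean neighborhoods, no construction achieves a bounded factor. Finally, no nonzero taper that is stable in the Schatten 4-norm in all dimensions decays at a faster order than ours.

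**Index Terms**—Multiple kernel clustering, Kernel alignment, Local kernel, Positive semi-definite thresholding.

## 1 Introduction

Kernel clustering describes a dataset by a PSD matrix of pairwise similarities. When several such matrices are available, MKC combines them and aligns the combination with a partition [2]. Two refinements are widely used. Li et al. regard the similarities of distant samples as unreliable and restrict the alignment to the neighborhood of each sample [3]. Liu et al. allow the learned kernel to move within a Frobenius ball around the combination [4]. The ON-ALK algorithm of Liu et al. [1] joins the two. It defines neighborhoods by a similarity threshold, so that their sizes follow the local density, and it sums the resulting principal submatrices to preserve positivity.

This design asks three things of a kernel: it should be PSD, it should be local, and it should be close to the given kernel. Whether such a kernel exists is not addressed in [1], and the standard constructions each miss one requirement. Hard thresholding is local and close, but generally not PSD [5]. Compactly supported radial kernels are local and PSD [7], [8], but must be chosen for a particular dimension, by a theorem of Schoenberg [6]. Summing principal submatrices is local and PSD in every dimension. We show, however, that it can leave almost no alignment with a Gaussian kernel that thresholding barely changes.

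There are thus two questions: *whether positivity can be restored at a price independent of the size and dimension of the data*, and *which property of the neighborhoods makes this possible*. We address both by localizing a square root of the kernel. Our contributions are as follows.

- For Gaussian kernels and all their convex combinations, we construct a sum of adaptive local kernels that is almost as accurate in Frobenius norm as hard thresholding. The threshold is lowered by an amount independent of the sample size and the dimension (Theorem 1). To our knowledge, no such bound was known.
- For any PSD matrix with Euclidean neighborhoods, the radius grows by a factor $\mathcal O(\ln^{1/6}n)$ (Theorem 2). The best dimension-independent factor we know of from earlier methods is $\mathcal O(\sqrt{\ln n})$. We prove that PSD masks cannot improve on the latter, even for Gaussian kernels (Theorem 3).
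- Without Euclidean geometry, localization can fail completely. A kernel can have almost all of its Frobenius norm on neighboring pairs and yet be almost orthogonal to every PSD matrix supported within $(\ln n)^{1/5-o(1)}$ hops (Theorem 4).
- The cubic exponent behind our upper bounds is optimal among tapers that are stable in the Schatten 4-norm in every dimension (Theorem 5).

Section 2 reviews related work. Section 3 develops the construction, and Section 4 derives its guarantees. Section 5 proves the lower bounds. Section 6 discusses open questions, and Section 7 concludes.

## 2 Related work

This section fixes notation and recalls local kernels, Gaussian kernels and earlier approaches to PSD localization.

### 2.1 Adaptive local kernels

We write $\odot$ for the Hadamard product and $\varphi[\mathbf D]$ for the entrywise application of a function $\varphi$. The Schatten 4-norm of a complex matrix is $\|\mathbf X\|_4=\|\mathbf X\mathbf X^*\|_F^{1/2}$, and it satisfies $\|\mathbf X\mathbf Y\|_F\le\|\mathbf X\|_4\|\mathbf Y\|_4$. The alignment of two nonzero real symmetric matrices is

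$$\mathcal A(\mathbf J,\mathbf K)=\frac{\mathrm{Tr}(\mathbf J\mathbf K)}{\|\mathbf J\|_F\|\mathbf K\|_F}. \tag{1}$$

For a kernel $\mathbf K$ and a threshold $\zeta$, the adaptive neighborhoods of [1] are $\Omega^{(i)}=\{j\mid \mathbf K_{ij}\ge\zeta\}$. We denote by $[\mathbf K]_\zeta$ the matrix obtained by setting the entries below $\zeta$ to zero.

For any family of neighborhoods $\Omega$, define the cone of *sums of local kernels*

$$\mathcal L(\Omega)=\Big\{\sum_{i=1}^n\mathbf Q_i \;\Big|\; \mathbf Q_i\succeq0,\ \mathbf Q_i\text{ vanishes outside }\Omega^{(i)}\times\Omega^{(i)}\Big\}. \tag{2}$$

The localization in [1], [3] takes each $\mathbf Q_i$ to be a principal submatrix of the kernel, padded with zeros. Applied to $\mathbf K$, it produces

$$\mathbf M\odot\mathbf K,\qquad \mathbf M_{jl}=|\{i\mid j,l\in\Omega^{(i)}\}|. \tag{3}$$

We call any PSD matrix $\mathbf M$ used in this way a *mask*. The one in Eq. (3) is the shared-neighbor mask.

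### 2.2 Kernels of Gaussian type

A kernel is of *Gaussian type* if

$$\mathbf K=\exp[-\mathbf D],\qquad \mathbf D_{ij}=\|x_i-x_j\|^2, \tag{4}$$

for some points $x_1,\dots,x_n$ in a Euclidean space of any dimension. This covers every bandwidth. It also covers the Laplacian and Cauchy kernels, whose negative logarithms are squared Euclidean distances after a change of embedding [6].

Given base kernels $\mathbf K_1,\dots,\mathbf K_m$ and weights $\boldsymbol\beta$ in the probability simplex, we write $\mathbf K_{\boldsymbol\beta}=\sum_p\beta_p\mathbf K_p$. Each base kernel may have its own embedding.

### 2.3 PSD localization

Entrywise thresholding rules are studied by Guillot and Rajaratnam [5] and by Damase and Pascoe [9]. Sums of small PSD blocks appear in the theory of factor width [10]. Blekherman et al. estimate the Frobenius distance from locally PSD matrices to the PSD cone [11].

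Data-dependent masks can be obtained from the random partitions of Charikar et al. [12], by letting $\mathbf M_{ij}$ be the probability that $i$ and $j$ share a block. After Johnson–Lindenstrauss reduction, this enlarges Euclidean neighborhoods by a factor $\mathcal O(\sqrt{\ln n})$.

Several ingredients of our proof have precedents. Approximating a square root by a local operator is a standard device in coarse geometry, where it relies on bounded geometry [13]. The Hölder continuity of the matrix square root is classical [14]. The sector in Proposition 2 is that of Liskevich and Perelmuter [15], extended to noncommutative settings by Kriegler [16]. Eskenazis and Ivanisvili use complex-time contractivity to prove polynomial inequalities on the Hamming cube [17]. We prove the forms of these facts that we need.

## 3 The Proposed Algorithm

We first formulate the problem, then construct a solution in three steps, and finally collect the errors.

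### 3.1 The proposed formula

The optimal neighborhood kernel among sums of local kernels solves the convex problem

$$\min_{\mathbf J}\ \|\mathbf J-\mathbf K_{\boldsymbol\beta}\|_F\quad s.t.\ \ \mathbf J\in\mathcal L(\Omega). \tag{5}$$

Its minimizer depends only on the entries inside the local kernels. We bound its value by constructing a feasible point.

Throughout this section, $\mathbf K\neq\mathbf 0$ is any real PSD matrix and $\mathbf D$ is any matrix of squared Euclidean distances. For positive parameters $t,a,b,v$, define

$$\begin{aligned}
&\mathbf K^{(t)}=\mathbf K\odot\exp[-t\mathbf D], &&\mathbf X=(\mathbf K^{(t)})^{1/2},\\
&w(s)=\exp\big(-as-(bs)^3\big), &&\mathbf Y=\mathbf X\odot w[\mathbf D]\odot\mathbf 1[\mathbf D\le v],\\
&\mathbf J=\mathbf Y\mathbf Y^\top .
\end{aligned} \tag{6}$$

To control $\mathbf J$ in Frobenius norm, we must control $\mathbf Y$ in the Schatten 4-norm. Truncation can increase this norm by an amount that depends on the number of samples. The cubic term in $w$ suppresses distant entries fast enough to prevent that. The main difficulty is to show that this term is itself harmless, although $w[\mathbf D]$ need not be PSD.

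### 3.2 Three-step construction

i) **Taking the square root.** The matrix $\mathbf K^{(t)}$ is PSD by the Schur product theorem. Its square root satisfies

$$\|\mathbf X\|_4\le\|\mathbf K\|_F^{1/2},\qquad \sum_j\mathbf X_{ij}^2=\mathbf K_{ii}. \tag{7}$$

**Proposition 1.** *For every $a>0$,*
$$\|\mathbf X-\exp[-a\mathbf D]\odot\mathbf X\|_4\le(a/t)^{1/4}\|\mathbf K\|_F^{1/2}.$$

*Proof.* For Hermitian PSD matrices $\mathbf P,\mathbf Q$ we have

$$\|\mathbf P-\mathbf Q\|_4^4\le\|\mathbf P^2-\mathbf Q^2\|_F^2. \tag{8}$$

To see this, put $\mathbf Z=\mathbf P-\mathbf Q$ and $\mathbf T=\mathbf P+\mathbf Q$, so that $\mathbf P^2-\mathbf Q^2=(\mathbf{ZT}+\mathbf{TZ})/2$. Work in an orthonormal eigenbasis of $\mathbf Z$, with eigenvalues $z_j$. The diagonal entries of $\mathbf P^2-\mathbf Q^2$ are $z_j\mathbf T_{jj}$, and $\mathbf T_{jj}\ge|z_j|$ because $\mathbf T\pm\mathbf Z\succeq0$. Summing their squares gives Eq. (8).

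Let $g$ be a standard Gaussian vector, and let $\mathbf U$ be the diagonal unitary matrix with entries $\exp(\mathrm i\sqrt{2a}\langle g,x_j\rangle)$. Then $\mathbb E\,\mathbf{UXU}^*=\exp[-a\mathbf D]\odot\mathbf X$. Jensen's inequality and Eq. (8) give

$$\begin{aligned}
\|\mathbf X-\mathbb E\,\mathbf{UXU}^*\|_4^4
&\le\mathbb E\|\mathbf K^{(t)}-\mathbf U\mathbf K^{(t)}\mathbf U^*\|_F^2\\
&=\sum_{j,l}\mathbf K_{jl}^2\,e^{-2t\mathbf D_{jl}}\cdot2(1-e^{-a\mathbf D_{jl}}).
\end{aligned}$$

The result follows from $2(1-e^{-as})e^{-2ts}\le2as\,e^{-2ts}\le a/t$ for $s\ge0$. ∎

ii) **Tapering.** Let $\mathcal D$ be the linear map $\mathbf Z\mapsto\mathbf D\odot\mathbf Z$ on complex matrices, so that $\varphi(\mathcal D)\mathbf Z=\varphi[\mathbf D]\odot\mathbf Z$. Norms of such maps are taken with respect to $\|\cdot\|_4$. We first show that Gaussian tapers remain contractive for certain complex bandwidths.

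**Proposition 2.** *If $|\arg z|\le\pi/3$, then $\|e^{-z\mathcal D}\|\le1$.*

*Proof.* Let $\boldsymbol\Lambda_c$ be the diagonal matrix of the $c$-th coordinates of the points, and put $\partial_c\mathbf Z=\mathrm i(\boldsymbol\Lambda_c\mathbf Z-\mathbf Z\boldsymbol\Lambda_c)$. Each $\partial_c$ obeys the product rule, commutes with taking adjoints, and satisfies $\mathrm{Tr}(\partial_c\mathbf Z)=0$. Moreover, $\mathcal D=-\sum_c\partial_c^2$.

Write $\mathbf E_c=\partial_c\mathbf Z$. These properties give

$$\mathrm{Tr}(\mathbf Z^*\mathbf Z\mathbf Z^*\,\mathcal D\mathbf Z)=\sum_c\mathrm{Tr}\big(\partial_c(\mathbf Z^*\mathbf Z\mathbf Z^*)\,\mathbf E_c\big)=P+Q,$$

where

$$P=\sum_c\big(\|\mathbf Z^*\mathbf E_c\|_F^2+\|\mathbf E_c\mathbf Z^*\|_F^2\big),\qquad Q=\sum_c\mathrm{Tr}\big((\mathbf Z^*\mathbf E_c)^2\big).$$

Each summand of $Q$ also equals $\mathrm{Tr}((\mathbf E_c\mathbf Z^*)^2)$. Its modulus is therefore at most each of the two corresponding squared norms, so $|Q|\le P/2$. Along the path $\mathbf Z=e^{-sz\mathcal D}\mathbf Z_0$ with $s\geq 0$,

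$$\frac{d}{ds}\|\mathbf Z\|_4^4=-4\,\mathrm{Re}\big(z(P+Q)\big)\le-4|z|P\Big(\cos(\arg z)-\frac12\Big)\le0.\qquad∎$$

**Proposition 3.** *There is an absolute constant $C_0\ge1$ such that, whenever $0<b\le a/2$,*
$$\|w(\mathcal D)-e^{-a\mathcal D}\|\le C_0\,b/a.$$

*Proof.* Consider the entire function $q(\lambda)=e^{-\lambda}(e^{-\lambda^3}-1)/\lambda$. Then

$$w(\mathcal D)-e^{-a\mathcal D}=q(b\mathcal D)\cdot b\mathcal D\,e^{-(a-b)\mathcal D}. \tag{9}$$

The disc with center $a-b$ and radius $(a-b)/2$ lies in the sector of Proposition 2. Cauchy's estimate gives $\|\mathcal De^{-(a-b)\mathcal D}\|\le2/(a-b)\le4/a$. It remains to bound $\|q(b\mathcal D)\|$ by an absolute constant.

Suppose that $|z|=1$, $|\arg z|\le\pi/3$ and $\mathrm{Re}(z\lambda)<0$. Checking entrywise,
$$(b\mathcal D-\lambda)^{-1}=z\int_0^\infty e^{sz\lambda}e^{-szb\mathcal D}\,ds.$$
Proposition 2 then yields

$$\|(b\mathcal D-\lambda)^{-1}\|\le\frac1{|\mathrm{Re}(z\lambda)|}. \tag{10}$$

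Let $\Gamma$ be the contour consisting of the branch

$$\lambda=e^{\mathrm i\pi/6}(y+\mathrm ih),\qquad h=\frac1{1+y^2},\quad y\ge0,$$

its complex conjugate, and the arc $\{e^{\mathrm i\vartheta}\mid2\pi/3\le\vartheta\le4\pi/3\}$. It surrounds $[0,\infty)$. On the two branches,

$$|\lambda|\ge\tfrac12,\qquad \mathrm{Re}\,\lambda\ge\tfrac12(\sqrt3y-1),\qquad \mathrm{Re}\,\lambda^3=h^3-3y^2h\ge-3.$$

Hence $|q(\lambda)|\le C_1e^{-\sqrt3y/2}$ there, with $C_1$ absolute.

Outside a bounded set, the enclosed region consists of the sector $|\arg\lambda|\le\pi/6$ and the points $e^{\pm\mathrm i\pi/6}(y\pm\mathrm ih')$ with $0\le h'\le h$. On both parts $\mathrm{Re}\,\lambda^3\ge-3$, so $q$ decays exponentially throughout the region. Cauchy's formula, applied entrywise, therefore gives

$$q(b\mathcal D)=\frac1{2\pi\mathrm i}\int_\Gamma q(\lambda)(\lambda-b\mathcal D)^{-1}\,d\lambda.$$

On the arc, Eq. (10) with $z=-\bar\lambda$ bounds the resolvent by $1$. On the upper and lower branches, $z=e^{\pm\mathrm i\pi/3}$ gives $\mathrm{Re}(z\lambda)=-h$, so the resolvent is bounded by $1+y^2$. Since $|d\lambda|\le2\,dy$,

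$$\|q(b\mathcal D)\|\le\max_{|\lambda|=1}|q(\lambda)|+\frac{2C_1}{\pi}\int_0^\infty(1+y^2)e^{-\sqrt3y/2}\,dy.$$

The right side is an absolute constant. ∎

iii) **Truncating and squaring.** The cost of the last step is governed by the growth function

$$V(s)=\frac1{\|\mathbf K\|_F^2}\sum_{i,j:\ \mathbf D_{ij}\le s}\mathbf K_{ii}\mathbf K_{jj}. \tag{11}$$

**Proposition 4.** *We have $\mathbf J\in\mathcal L(\Omega)$ for $\Omega^{(i)}=\{j\mid\mathbf D_{ij}\le v\}$. Moreover,*

$$\|\mathbf Y-w[\mathbf D]\odot\mathbf X\|_4\le T\,\|\mathbf K\|_F^{1/2},\qquad T=\sum_{l\ge1}e^{-(blv)^3}\,V\big(4(l+1)v\big)^{1/4}. \tag{12}$$

*Proof.* The $i$-th column $\mathbf y_i$ of $\mathbf Y$ is supported on $\Omega^{(i)}$, and $\mathbf J=\sum_i\mathbf y_i\mathbf y_i^\top$. This proves the first claim.

Let $\mathbf Z_l$ be the part of $w[\mathbf D]\odot\mathbf X$ on the pairs with $lv<\mathbf D_{ij}\le(l+1)v$. By Eq. (7), its $i$-th row has norm at most $e^{-(blv)^3}\mathbf K_{ii}^{1/2}$. By the triangle inequality, rows $i$ and $j$ have disjoint supports unless $\mathbf D_{ij}\le4(l+1)v$. Cauchy–Schwarz now gives

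$$\|\mathbf Z_l\|_4^4=\|\mathbf Z_l\mathbf Z_l^\top\|_F^2\le e^{-4(blv)^3}\,V\big(4(l+1)v\big)\|\mathbf K\|_F^2.$$

Taking fourth roots and summing over $l\ge1$ proves Eq. (12). ∎

### 3.3 Error and complexity

For an accuracy $\gamma\in(0,1]$, we choose

$$a=(\gamma/9)^4\,t,\qquad b=\frac{\gamma a}{9C_0}. \tag{13}$$

The procedure is summarized in Algorithm 1.

**Algorithm 1** Square-root localization

**Input:** $\mathbf K$ and $\mathbf D$. **Parameters:** $t$, $\gamma$ and $v$. **Output:** $\mathbf J$.

1. Set $a$ and $b$ by Eq. (13).
2. Compute the PSD square root $\mathbf X$ of $\mathbf K\odot\exp[-t\mathbf D]$.
3. Taper and truncate $\mathbf X$ to obtain $\mathbf Y$, as in Eq. (6).
4. Return $\mathbf J=\mathbf Y\mathbf Y^\top$.

**Proposition 5.** *If $T\le\gamma/9$, then Algorithm 1 satisfies $\|\mathbf J-\mathbf K^{(t)}\|_F\le\gamma\|\mathbf K\|_F$.*

*Proof.* Propositions 1, 3 and 4 each contribute at most $(\gamma/9)\|\mathbf K\|_F^{1/2}$ to $\|\mathbf Y-\mathbf X\|_4$. Together with Eq. (7), this gives

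$$\|\mathbf{YY}^\top-\mathbf{XX}^\top\|_F\le\|\mathbf Y-\mathbf X\|_4\big(2\|\mathbf X\|_4+\|\mathbf Y-\mathbf X\|_4\big)\le\frac\gamma3\cdot\frac73\,\|\mathbf K\|_F.\qquad∎$$

The algorithm uses one eigendecomposition and one matrix product per base kernel. Each costs $\mathcal O(n^3)$, the order of one ON-ALK iteration.

## 4 Approximation Bound

We now state the main theorem. Below, $C$ denotes an absolute constant.

**Theorem 1.** *Let $\mathbf K_1,\dots,\mathbf K_m$ be kernels of Gaussian type, $0<\zeta\le1/e$ and $0<\delta\le1$. Define $\zeta'$ by*

$$\ln(1/\zeta')=C\,m^4\delta^{-9}\ln^{3/2}(1/\zeta). \tag{14}$$

*With suitable parameters, Algorithm 1 returns kernels $\mathbf J_p\in\mathcal L(\Omega_p)$, where $\Omega_p^{(i)}=\{j\mid\mathbf K_p(i,j)\ge\zeta'\}$, with the following property. For every $\boldsymbol\beta$ in the probability simplex, $\mathbf J_{\boldsymbol\beta}=\sum_p\beta_p\mathbf J_p$ satisfies*

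$$\|\mathbf J_{\boldsymbol\beta}-\mathbf K_{\boldsymbol\beta}\|_F\le\big\|[\mathbf K_{\boldsymbol\beta}]_\zeta-\mathbf K_{\boldsymbol\beta}\big\|_F+\delta\|\mathbf K_{\boldsymbol\beta}\|_F. \tag{15}$$

*Proof.* Run Algorithm 1 on each $\mathbf K_p=\exp[-\mathbf D_p]$ with

$$t=\frac{\delta}{2\ln(1/\zeta)},\qquad\gamma=\frac\delta{2\sqrt m},\qquad v=\sqrt5\,b^{-3/2}.$$

By Eq. (13), $1/b=\mathcal O(m^{5/2}\delta^{-6}\ln(1/\zeta))$. Thus $v\le\ln(1/\zeta')$ when $C$ is large enough, and Proposition 4 gives $\mathbf J_p\in\mathcal L(\Omega_p)$.

The kernel $\mathbf K_p$ has unit diagonal. Each pair at squared distance at most $s$ contributes at least $e^{-2s}$ to $\|\mathbf K_p\|_F^2$. Therefore

$$V(s)\le e^{2s} \tag{16}$$

on every dataset. Since $(bv)^3=5v$ and $v\ge1/b\ge18/\gamma$,

$$T\le\sum_{l\ge1}e^{-5l^3v+2(l+1)v}\le\sum_{l\ge1}e^{-lv}\le2e^{-v}\le\gamma/9.$$

Put $\mathbf G=\sum_p\beta_p\mathbf K_p^{(t)}$. Proposition 5, Cauchy–Schwarz and $\mathrm{Tr}(\mathbf K_p\mathbf K_q)\ge0$ give

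$$\|\mathbf J_{\boldsymbol\beta}-\mathbf G\|_F\le\gamma\sum_p\beta_p\|\mathbf K_p\|_F\le\gamma\sqrt m\,\|\mathbf K_{\boldsymbol\beta}\|_F=\frac\delta2\|\mathbf K_{\boldsymbol\beta}\|_F. \tag{17}$$

The entries of $\mathbf K_p^{(t)}$ are $\mathbf K_p(i,j)^{1+t}$. By convexity,

$$\mathbf K_{\boldsymbol\beta}(i,j)^{1+t}\le\mathbf G_{ij}\le\mathbf K_{\boldsymbol\beta}(i,j).$$

Where $\mathbf K_{\boldsymbol\beta}(i,j)\ge\zeta$, the relative error of $\mathbf G_{ij}$ is at most $1-\zeta^t\le\delta/2$. Elsewhere it is at most $1$. Hence

$$\|\mathbf G-\mathbf K_{\boldsymbol\beta}\|_F\le\big\|[\mathbf K_{\boldsymbol\beta}]_\zeta-\mathbf K_{\boldsymbol\beta}\big\|_F+\frac\delta2\|\mathbf K_{\boldsymbol\beta}\|_F.$$

Adding Eq. (17) proves the theorem. ∎

Each $\Omega_p^{(i)}$ lies within the adaptive neighborhood of the average kernel at threshold $\zeta'/m$. Theorem 1 therefore bounds Eq. (5) for all weights at once, with neighborhoods fixed in advance from the average kernel, as they are in [1].

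For one kernel the estimate is two-sided. A sum of local kernels at threshold $\zeta'$ vanishes wherever $\mathbf K_{ij}<\zeta'^4$, by the triangle inequality. Thus

$$\|\mathbf K-[\mathbf K]_{\zeta'^4}\|_F\le\min_{\mathbf J\in\mathcal L(\Omega_1)}\|\mathbf K-\mathbf J\|_F\le\|\mathbf K-[\mathbf K]_\zeta\|_F+\delta\|\mathbf K\|_F. \tag{18}$$

**Corollary 1.** *In Theorem 1, suppose that $\|[\mathbf K_{\boldsymbol\beta}]_\zeta-\mathbf K_{\boldsymbol\beta}\|_F\le\varepsilon\|\mathbf K_{\boldsymbol\beta}\|_F$ and $\varepsilon+\delta<1$. Then every $\mathbf H$ with $\mathbf H^\top\mathbf H=\mathbf I_k$ satisfies*

$$\big|\mathcal A(\mathbf J_{\boldsymbol\beta},\mathbf{HH}^\top)-\mathcal A(\mathbf K_{\boldsymbol\beta},\mathbf{HH}^\top)\big|\le2(\varepsilon+\delta).$$

*Proof.* After both kernels are scaled to unit Frobenius norm, they differ by at most $2(\varepsilon+\delta)$. Apply Cauchy–Schwarz. ∎

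A learned kernel need not be of Gaussian type. The next theorem only requires the neighborhoods to be Euclidean balls. Write $\kappa=(\mathrm{Tr}\,\mathbf K)^2/\|\mathbf K\|_F^2$, so that $1\le\kappa\le\mathrm{rank}\,\mathbf K\le n$.

**Theorem 2.** *Let $\mathbf K\ne\mathbf 0$ be any PSD matrix indexed by points of a Euclidean space, and let $R>0$ and $0<\delta\le1$. Let $\Omega$ be the family of balls around these points of radius*

$$R'=C\,\delta^{-3}R\,\ln^{1/6}(36\kappa/\delta). \tag{19}$$

*Then some $\mathbf J\in\mathcal L(\Omega)$ satisfies*
$$\|\mathbf J-\mathbf K\|_F\le\big\|\mathbf K\odot\mathbf 1[\mathbf D>R^2]\big\|_F+\delta\|\mathbf K\|_F.$$

*Proof.* Take $t=\delta/(2R^2)$, $\gamma=\delta/2$ and $v=b^{-1}\ln^{1/3}(18\kappa/\gamma)$. Then $\sqrt v\le R'$ when $C$ is large enough. Since $V(s)\le\kappa$ for all $s$,

$$T\le\kappa^{1/4}\sum_{l\ge1}\Big(\frac{\gamma}{18\kappa}\Big)^{l}\le\gamma/9.$$

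Proposition 5 gives $\|\mathbf J-\mathbf K^{(t)}\|_F\le(\delta/2)\|\mathbf K\|_F$. The entrywise relative error of $\mathbf K^{(t)}$ is at most $\delta/2$ where $\mathbf D_{ij}\le R^2$, and at most $1$ elsewhere. The triangle inequality completes the proof. ∎

## 5 Lower Bounds

This section examines three features of the results above: the use of a square root, the Euclidean hypothesis, and the cubic taper.

### 5.1 Masks

Hypercubes are known to obstruct local PSD masks. This is the phenomenon behind Nowak's examples [18]. We quantify it for the alignment of a Gaussian kernel.

**Theorem 3.** *Let $\lambda\ge1$ and $N\ge10\lambda$ be integers, and put $\rho=\sqrt{\lambda/N}$. On the $n=2^N$ points of $\{0,1\}^N$, consider the Gaussian kernel $\mathbf K_{xy}=\rho^{|x-y|}$, where $|x-y|$ is Hamming distance. For $\zeta=(\lambda/N)^\lambda$,*

$$\|\mathbf K-[\mathbf K]_\zeta\|_F\le\lambda^{-1/2}\|\mathbf K\|_F.$$

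*However, every nonzero PSD mask $\mathbf M$ that vanishes for $|x-y|>N/100$ satisfies*
$$\mathcal A(\mathbf M\odot\mathbf K,\mathbf K)\le e^{-\lambda/4}.$$

*Proof.* We have $\|\mathbf K\|_F^2=n(1+\rho^2)^N$. Draw a pair with probability proportional to $\mathbf K_{xy}^2$. Its distance is binomial, with mean and variance at most $\lambda$. By Chebyshev's inequality, it exceeds $2\lambda$ with probability at most $1/\lambda$. This proves the first claim.

For $\sigma\in\{-1,1\}^N$, put $\sigma^x=\prod_j\sigma_j^{x_j}$ and

$$\phi(\sigma)=\frac1n\sum_{x,y}\mathbf M_{xy}\sigma^x\sigma^y.$$

This is a nonnegative polynomial of degree at most $r=N/100$. Under the uniform measure, $\|\phi\|_{L^1}=\mathrm{Tr}(\mathbf M)/n=:\mu$.

Bonami's inequality [19] states that $\|\phi\|_{L^4}\le3^{r/2}\|\phi\|_{L^2}$ for polynomials of degree at most $r$. Combined with $\|\phi\|_{L^2}\le\|\phi\|_{L^1}^{1/3}\|\phi\|_{L^4}^{2/3}$, it gives $\|\phi\|_{L^2}\le3^r\mu$.

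Let $q=N/(5\lambda)\ge2$, with conjugate exponent $q'$. Interpolating between $L^1$ and $L^2$ gives $\|\phi\|_{L^{q'}}\le3^{2r/q}\mu\le e^{0.11\lambda}\mu$. The inequalities $1+s\le e^s$ and $\cosh s\le e^{s^2/2}$ give

$$\Big\|\prod_j(1+\rho^2\sigma_j)\Big\|_{L^q}\le e^{qN\rho^4/2}=e^{0.1\lambda}.$$

By Hölder's inequality,

$$\mathrm{Tr}\big((\mathbf M\odot\mathbf K)\mathbf K\big)=n\,\mathbb E\Big[\phi(\sigma)\prod_j(1+\rho^2\sigma_j)\Big]\le n\mu\,e^{0.21\lambda}.$$

The diagonal gives $\|\mathbf M\odot\mathbf K\|_F\ge\sqrt n\,\mu$. Since $\rho^2\le1/10$, we also have $\|\mathbf K\|_F\ge\sqrt n\,e^{0.475\lambda}$. Dividing proves the second claim. ∎

Fix a large $\lambda$ and let $N$ grow. Thresholding keeps almost all of the kernel with polylogarithmically many neighbors per sample. A mask needs a Euclidean radius larger by a factor $\Omega(\sqrt{\ln n})$. In particular, Eq. (3) with threshold neighborhoods needs $n^{\Omega(1)}$ neighbors per sample. At fixed $\delta$, Theorem 1 uses only $\exp(\mathcal O((\ln\ln n)^{3/2}))$.

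### 5.2 Non-Euclidean neighborhoods

We next allow any construction, but change the geometry. On $\mathbb Z_L^N$, let $d_\infty$ be the maximum of the cyclic distances in the coordinates, and let $\mathcal B_r$ be the family of $d_\infty$-balls of radius $r$. These are the $r$-hop neighborhoods of the graph $d_\infty\le1$.

**Theorem 4.** *Let $r\ge1$ be an integer. There are entrywise nonnegative PSD kernels on $\mathbb Z_L^N$, with unit diagonal, as follows.*

*(a) For $L=4r+1$ and every $N$, there is a kernel $\mathbf K$ supported on $d_\infty\le1$ such that $\mathcal A(\mathbf J,\mathbf K)\le\exp(-6N/L^5)$ for every nonzero $\mathbf J\in\mathcal L(\mathcal B_r)$.*

*(b) For every $\varepsilon\in(0,1)$, there are $L=\mathcal O_\varepsilon(r)$, $N=\mathcal O_\varepsilon(r^5)$ and a kernel $\mathbf K$ with*
$$\big\|\mathbf K\odot\mathbf 1[d_\infty>1]\big\|_F\le\varepsilon\|\mathbf K\|_F,$$
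*such that $\mathcal A(\mathbf J,\mathbf K)\le\varepsilon$ for every nonzero PSD matrix $\mathbf J$ supported on $d_\infty\le r$.*

*Proof.* Let $\mathbf C$ be the adjacency matrix of the $L$-cycle. For a circulant matrix, let $|\cdot|$ denote the Euclidean norm of one row. We use the fact that $\mathbf 0\preceq\mathbf P\preceq\mathbf Q$ implies $\mathbf P^{\otimes N}\preceq\mathbf Q^{\otimes N}$.

(a) Put $\eta=\sec(\pi/L)-1\ge\pi^2/(2L^2)$ and $\mathbf K_0=\mathbf I+\frac{1+\eta}2\mathbf C$. The least eigenvalue of $\mathbf C$ is $-2\cos(\pi/L)$, so $\mathbf K_0\succeq0$. Also, $|\mathbf K_0|^2\le2$.

Let $\mathbf S_{xy}=(-1)^{\mathrm{dist}(x,y)}$ and $\mathbf W_0=\mathbf K_0+(\eta/L)\mathbf S$. Corresponding rows of $\mathbf K_0$ and $\mathbf S$ have inner product $-\eta$, so

$$|\mathbf W_0|^2=|\mathbf K_0|^2-\eta^2/L\le(1-12/L^5)|\mathbf K_0|^2.$$

On any arc of $2r+1$ vertices, $\mathbf S$ is PSD of rank one. Set $\mathbf K=\mathbf K_0^{\otimes N}$ and $\mathbf W=\mathbf W_0^{\otimes N}$. Then the principal submatrix of $\mathbf W-\mathbf K$ on every ball of $\mathcal B_r$ is PSD. For $\mathbf J\in\mathcal L(\mathcal B_r)$, it follows that

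$$\mathrm{Tr}(\mathbf{JK})\le\mathrm{Tr}(\mathbf{JW})\le e^{-6N/L^5}\|\mathbf J\|_F\|\mathbf K\|_F.$$

(b) Take

$$L=2\lceil73r/\varepsilon^3\rceil,\qquad\eta=\sec(2\pi/L)-1,\qquad N=\lceil72r/(\varepsilon\eta^2)\rceil.$$

Since $\eta\ge2\pi^2/L^2$, we have $N=\mathcal O_\varepsilon(r^5)$. Let $\mathbf s_x=(-1)^x$, and define

$$\mathbf K_0=\mathbf I+\frac{1+\eta}2\mathbf C+\frac\eta L(\mathbf{ss}^\top+\mathbf{11}^\top).$$

The sum of the first two terms has a single negative eigenvalue, $-\eta$, with eigenvector $\mathbf s$. Hence $\mathbf K_0\succeq0$. The last term adds $2\eta/L$ to each entry at even distance. Thus $\mathbf K_0$ is nonnegative and $1\le|\mathbf K_0|^2\le3$. The entries at distance greater than one have squared sum at most $2\eta^2/L$ in each row. For $\mathbf K=\mathbf K_0^{\otimes N}$, a union bound gives

$$\frac{\|\mathbf K\odot\mathbf 1[d_\infty>1]\|_F^2}{\|\mathbf K\|_F^2}\le\frac{2N\eta^2}L\le\frac{146r}{\varepsilon L}\le\varepsilon^2.$$

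Next, put

$$\tau=-\sum_{|x|\le r}(-1)^x\mathbf K_0(0,x)\ge\eta-\frac{2\eta(r+1)}L\ge\frac\eta2,$$

and let $\mathbf W_0=\mathbf K_0+\frac{\tau}{2r+1}\mathbf{ss}^\top\succeq\mathbf K_0$. Let $\mathbf W_0'$ retain the entries of $\mathbf W_0$ at distance at most $r$. Expanding the square gives

$$|\mathbf W_0'|^2\le|\mathbf K_0|^2-\frac{\tau^2}{2r+1}\le\Big(1-\frac{\eta^2}{36r}\Big)|\mathbf K_0|^2.$$

If $\mathbf J\succeq0$ is supported on $d_\infty\le r$, then

$$\mathrm{Tr}(\mathbf{JK})\le\mathrm{Tr}(\mathbf J\mathbf W_0^{\otimes N})=\mathrm{Tr}\big(\mathbf J(\mathbf W_0')^{\otimes N}\big)\le e^{-N\eta^2/(72r)}\|\mathbf J\|_F\|\mathbf K\|_F.$$

The exponential is at most $e^{-1/\varepsilon}\le\varepsilon$. Rescaling $\mathbf K$ makes its diagonal equal to one. ∎

In part (a), the adaptive neighborhoods at every positive threshold lie in the balls of $\mathcal B_1$, and a small enough threshold causes no error. Theorem 1 therefore fails for general nonnegative kernels, whichever $\zeta'>0$ is chosen.

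In part (b), $r$ is at least of order $(\ln n/\ln\ln n)^{1/5}$. This exceeds the order $\ln^{1/6}n$, so Theorem 2 fails for general metrics.

### 5.3 Optimality of the cubic taper

Call a bounded continuous function $w:[0,\infty)\to\mathbb R$ a *stable taper* if, for some $B$,

$$\|w[\mathbf D]\odot\mathbf Z\|_4\le B\|\mathbf Z\|_4 \tag{20}$$

for all finite Euclidean point sets and all complex matrices $\mathbf Z$. By Propositions 2 and 3, our taper is stable. The next argument is related to the holomorphy theorem of Hebisch et al. for Ornstein–Uhlenbeck multipliers [20].

**Theorem 5.** *If $w$ is a stable taper and $w(s)e^{As^3}$ is bounded on $[0,\infty)$ for every $A>0$, then $w\equiv0$.*

*Proof.* Let $f(x)=e^{-\alpha\|x\|^2}$ on $\mathbb R^d$ with $\mathrm{Re}\,\alpha>0$, and let $\psi$ be its Fourier transform. Take the $n$ points of $h\mathbb Z^d$ in a cube, and set $\mathbf Z_{\xi\xi'}=\psi(\xi-\xi')$. Let the cube grow, and then let $h\to0$. The quantity $h^{3d}\|\mathbf Z\|_4^4/n$ tends to

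$$\iiint\psi(\xi_1)\overline{\psi(\xi_2)}\,\psi(\xi_3)\overline{\psi(\xi_1-\xi_2+\xi_3)}\,d\xi_1d\xi_2d\xi_3=c_d\|f\|_{L^4}^4.$$

The same calculation applies to $w(\|\xi\|^2)\psi(\xi)$. Eq. (20) therefore implies $\|T_wf\|_{L^4}\le B\|f\|_{L^4}$, where $T_w$ is the Fourier multiplier with symbol $w(\|\xi\|^2)$.

Put $g=|f|^2\bar f$. Hölder's inequality gives $|\int(T_wf)g|\le B\int fg$. Evaluating both integrals in Fourier space, in polar coordinates, yields

$$\left|\frac{\sigma^{d/2}}{\Gamma(d/2)}\int_0^\infty w(s)s^{d/2-1}e^{-\sigma s}\,ds\right|\le B,\qquad \sigma=\frac{\mathrm{Re}\,\alpha}{2|\alpha|^2+\alpha^2}. \tag{21}$$

As $\alpha$ varies, $\sigma$ takes every nonzero value with $|\arg\sigma|<\pi/6$.

Let $w_d(\lambda)$ be the expression inside the modulus in Eq. (21), evaluated at $\sigma=d/(2\lambda)$. These functions are holomorphic and bounded by $B$ on $|\arg\lambda|<\pi/6$. For $\lambda>0$, $w_d(\lambda)$ is the average of $w$ under a Gamma law with mean $\lambda$ and variance $2\lambda^2/d$. Hence $w_d(\lambda)\to w(\lambda)$ as $d\to\infty$. By Vitali's theorem, $w$ extends holomorphically to this sector, with bound $B$.

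The function $F(z)=w((1+z)^{1/3})$ is then holomorphic and bounded by $B$ on $\mathrm{Re}\,z\ge0$. For each $A>0$, the function $F(z)e^{Az}$ has exponential type and is bounded on the imaginary axis and the positive real axis. The Phragmén–Lindelöf principle, applied to each quadrant, shows that it is bounded on the half-plane. A second application bounds it by $B$, its bound on the imaginary axis. Letting $A\to\infty$ gives $F\equiv0$, and analytic continuation gives $w\equiv0$. ∎

## 6 Discussion and Future Work

Theorem 5 shows that a faster stable taper cannot improve our argument. It does not show that the exponents $3/2$ and $1/6$ are optimal among all constructions. We do not know whether $\zeta'=\zeta^{\mathcal O(1)}$ suffices in Theorem 1, or a constant enlargement in Theorem 2.

The guarantees concern Frobenius error and alignment. Theorem 1 applies to uncentered kernels, and its constants are too large to prescribe practical parameters. Solving Eq. (5) directly is at least as accurate on the same neighborhoods, and remains to be evaluated experimentally. Theorem 3 concerns masks applied to the given kernel. It does not exclude a better result from masking a very different learned kernel.

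## 7 Conclusion

This paper asks whether a kernel can be made local while staying PSD and close to the original. For Gaussian kernels and their convex combinations, it can whenever hard thresholding is accurate, after a change of threshold that is independent of the sample size and the dimension. PSD masks cannot provide this guarantee, and for general kernels with non-Euclidean neighborhoods no construction can.
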